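# On the Accuracy of Second-Order Derivatives of Forward Dynamics: Lower Bounds & a Direct Algorithm for Serial Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Analytical second-order derivatives of forward dynamics are usually obtained from those of inverse dynamics. Singh, Russell, and Wensing observed that this route loses digits as a chain gets longer. We determine the size of the loss in the configuration Hessian. Consider serial chains of $N$ revolute joints with uniformly bounded links and a right-angle shoulder, at rest in an outstretched and uniformly nonsingular posture. The exact derivatives are then $O(1)$. Let arrays be stored with unit roundoff $u$, with all other arithmetic exact. If the first-order step multiplies by the inverse mass matrix, the worst-case error is $\Theta(uN^7)$. A linear solve in that one step gives $O(uN^3)$ when $uN^4$ is small. This is optimal: every method that takes its second-order information from the rounded inverse-dynamics tensors has worst-case error $\Omega(\min(1,uN^3))$, even if given all first-order quantities exactly. We then give an algorithm that bypasses these tensors and computes all second-order derivatives in $26N^3+O(N^2)$ multiplications. In uniformly nonsingular postures with $uN$ small, its floating-point error is $O(u)$ for the configuration Hessian at rest, and $O(uN)$ for all blocks at bounded torques and link angular velocities.

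## I. Introduction

Second-order (SO) methods for robot trajectory optimization, such as Differential Dynamic Programming (DDP) [2], need the SO derivatives of Forward Dynamics (FD). The standard analytical route differentiates the simpler Inverse Dynamics (ID) and converts the result using the mass matrix $M$. Jain and Rodriguez [3] and Carpentier and Mansard [4] used this route at first order (FO), and Nganga and Wensing [5] carried it to second order. Singh et al. [1] gave recursive algorithms for the full tensors, called IDSVA-SO and FDSVA-SO. Recent algorithms for contracted Hessians [6], [7] rest on the same conversion.

Ref. [1] also reports a cost in accuracy. On a 40-link serial chain, FDSVA-SO has a relative error near $10^{-11}$, against $10^{-14}$ for the much slower chain rule on the Articulated-Body Algorithm (ABA). The gap widens with $N$, and is attributed there to the accumulation of errors over several steps. This leaves open how fast the error can grow, which step is responsible, and how much of the loss can be removed.

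Earlier work on rounding concerns FD itself. Ascher et al. [8] showed that ABA can be more accurate than methods that form $M$. Featherstone [9] found empirically that the condition number of $M$ can grow as $N^4$, and Li [10] estimated round-off with stochastic and affine arithmetic. In linear algebra, multiplying by a suitably computed inverse is known to match the forward error of a stable solve, although the residual may be large [11, Ch. 14], [12]. That distinction becomes decisive at second order. We know of no earlier error bounds, upper or lower, that give the dependence of SO dynamics derivatives on $N$.

### Contributions

We prove matching upper and lower bounds for FDSVA-SO with an explicit inverse, and for the best possible method built on the rounded ID tensors (Sec. IV). The latter lower bound also covers the contracted methods [5]–[7]. Sec. V evaluates the bounds for outstretched and random postures (Table I). It also gives a 15-joint arm for which rounding $M^{-1}$ to single precision, with no other error, turns a derivative of $-1$ into $-2.29$.

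Secs. VI and VII develop and analyze a direct algorithm. Its ingredients are known: Baraff's sparse solve [13], the direct–adjoint formula for second derivatives [14], and a backward recursion as in DDP [2]. Their combination, its operation count, and its error bounds are the contribution here.

| Method | Outstretched (Cor. 1) | Random (Cor. 2) |
|---|---|---|
| FDSVA-SO, explicit inverse in the FO step | $uN^7$ | $uN^5$ |
| Best method using rounded ID tensors | $uN^3$ | $uN^2$ |
| Direct algorithm (upper bound) | $u$ | $u$ |

*Table I: Order of the worst-case error in $\partial^2\mathrm{FD}/\partial q^2$ at rest, for small enough $u$. The first two rows use the storage model of Sec. IV-A. The last column concerns one explicit chain, omits logarithmic factors, and has lower bounds that hold with probability bounded away from zero.*

## II. Rigid-Body Dynamics Background

**Notation:** We consider a fixed-base serial chain of $N$ revolute joints and use spatial vectors [16], angular part first. Frame $m$ has its origin on joint axis $m$, which points along $\bar z=(0,0,1)$. Every joint axis is then $s=(\bar z;0)$ in its own frame. The transform from frame $m-1$ to frame $m$ is $X_m(q_m)$, with rotation block $R_m$ and derivative $X_m'=-(s\times)X_m$. The origin of frame $m$ lies at $\bar o_m$ in frame $m-1$. Link $m$ has spatial inertia $I_m$, with rotational block $\bar I_m$ and first moment $\bar h_m$.

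Links are uniformly bounded: for a fixed $C_0\ge1$, we have $|\bar o_m|\le C_0$, and the eigenvalues of $I_m$ lie in $[1/C_0,C_0]$. We write $W=M^{-1}$, and $e_j$ for the standard basis vectors.

**Dynamics:** The angular velocities satisfy $\bar\omega_m=R_m\bar\omega_{m-1}+\bar z\dot q_m$, with $\bar\omega_0=0$. Let $a_m$ collect the angular acceleration of link $m$ and the classical acceleration of its origin minus gravity. Let $f_m$ be the force across joint $m$. With $a_0=0$ and $f_{N+1}=0$, the Newton–Euler equations are

$$a_m=X_ma_{m-1}+s\ddot q_m+c_m,\qquad f_m-X_{m+1}^\top f_{m+1}=I_ma_m+b_m,\qquad s^\top f_m=\tau_m,$$

$$b_m=\begin{bmatrix}\bar\omega_m\times\bar I_m\bar\omega_m\\ \bar\omega_m\times(\bar\omega_m\times\bar h_m)\end{bmatrix},\qquad c_m=\begin{bmatrix}(R_m\bar\omega_{m-1})\times\bar z\dot q_m\\ R_m(\bar\omega_{m-1}\times(\bar\omega_{m-1}\times\bar o_m))\end{bmatrix}.$$

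Gravity $\bar g$ adds $(0;-R_1\bar g)$ to $c_1$. Put $I=\mathrm{diag}(I_m)$, $S=\mathrm{diag}(s)$, and $(Ba)_m=a_m-X_ma_{m-1}$. The equations stack into the symmetric system

$$Ky=r,\qquad K=\begin{bmatrix}I&-B^\top&0\\-B&0&S\\0&S^\top&0\end{bmatrix},\quad y=\begin{bmatrix}a\\f\\\ddot q\end{bmatrix},\quad r=\begin{bmatrix}-b\\-c\\\tau\end{bmatrix}.\tag{1}$$

**Regular Postures:** A posture is *$L$-regular* ($L\ge2$) if every $L$ consecutive joints after the first can move a body in all six directions. Precisely, for $1\le i\le N-L$, the $6\times L$ matrix $S_{i,L}$ of the axes $i+1,\dots,i+L$ in frame $i$ must satisfy

$$\|S_{i,L}^\top F\|_2\ge L^{-2}\|F\|_2\quad\text{for all }F\in\mathbb R^6.\tag{2}$$

Every posture is $N$-regular, and our bounds are sharp in $N$ when $L$ is constant or logarithmic.

We write $\alpha\lesssim\beta$ or $\alpha=O_L(\beta)$ for $|\alpha|\le CL^p\beta$, where $p$ is absolute and $C$ depends only on $C_0$. The hypothesis $\alpha\ll\beta$ means $CL^p\alpha\le\beta$ for large enough constants of this kind. Plain $O(\cdot)$ hides no dependence on $L$ unless $L$ is fixed.

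**States:** A state is *bounded* if $|\bar g|$ and all $|\bar\omega_m|$ and $|\tau_m|$ are at most $C_0$. It is a *rest state* if $\dot q=0$, $\bar g=0$, and $\|\tau\|_1\le1$.

"Error" means the largest absolute error of an entry. The exact entries are $O_L(1)$ in bounded states (Theorem 4), so this agrees, up to such a factor, with the maximum relative error of Ref. [1]. Overflow and underflow are ignored.

**FO and SO Derivatives:** Let $M_k=\partial M/\partial q_k$, $d_k=\partial\mathrm{ID}/\partial q_k$, and $t_{kl}=\partial^2\mathrm{ID}/\partial q_k\partial q_l$. FDSVA-SO obtains $x_k=\partial\mathrm{FD}/\partial q_k$ and $Y_{kl}=\partial^2\mathrm{FD}/\partial q_k\partial q_l$ from

$$x_k=-Wd_k,\qquad Y_{kl}=-W\,(t_{kl}+M_lx_k+M_kx_l).\tag{3}$$

## III. Conditioning of the Link Equations

Let $P$ be block diagonal, with $6\times5$ blocks formed by the coordinate vectors other than $s$. Put $A=P^\top B$ and $G=AI^{-1}A^\top$. As in Ref. [13], system (1) is equivalent to

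$$\begin{aligned}G\lambda&=P^\top c+AI^{-1}(b-B^\top S\tau), & f&=S\tau+P\lambda,\\ a&=I^{-1}(B^\top f-b), & \ddot q&=S^\top(Ba-c).\end{aligned}\tag{4}$$

The matrix $G$ is block tridiagonal and positive definite. Let $\ell$ be the largest distance between two frame origins, and set

$$\Lambda=N(1+\ell)^2=O(N^3).$$

The following properties are proved in App. A.

**Lemma 1.** *In an $L$-regular posture:*

- *L1) $K^{-1}$, $W$, and each $\partial W/\partial q_l$ have $1$-norm and $\infty$-norm $\lesssim1$.*
- *L2) $W_{jj}\gtrsim1$ for every $j$.*
- *L3) The entries of $M$ and of its first and second derivatives are $O(\Lambda)$.*
- *L4) If $u\ll1$, evaluating (4) in floating point with banded Cholesky takes $O(N)$ operations. For any $r$, it gives $\|\hat y-K^{-1}r\|\lesssim u\|r\|$ in both norms.*

## IV. Accuracy of the Inverse-Dynamics Route: Theory

### A. Preliminaries

In the *storage model*, each entry of $W,M,M_k,d_k,t_{kl},x_k$, the bracket in (3), and $Y_{kl}$ is stored with a relative error of at most $u\le1/2$. All other arithmetic is exact. The model thus credits IDSVA-SO and the routine for $W$ with full accuracy. Hats denote stored values.

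We compare two versions of the FO step. The *inverse version* stores $-\hat W\hat d_k$, as in the direct-multiplication option of Ref. [1]. The *solve version* stores $-\hat M^{-1}\hat d_k$. Both use $\hat W$ for the outer product in (3).

Put $\varepsilon_k=\hat x_k-x_k$, $\beta=1+\max_k\|x_k\|_1$, and $\hat\beta=1+\max_k\|\hat x_k\|_1$. In a rest state, $\ddot q=W\tau$ and $x_k=(\partial W/\partial q_k)\tau$. Hence L1 gives $\|\ddot q\|_1\lesssim1$ and $\beta\lesssim1$. Since $\mathrm{ID}=M\ddot q$ at rest, L3 shows that the entries of $d_k$ and $t_{kl}$ are $\lesssim\Lambda$. Subtracting (3) from its stored form gives, entrywise,

$$\hat Y_{kl}-Y_{kl}=-WM_l\varepsilon_k-WM_k\varepsilon_l+O_L(u\Lambda\hat\beta).\tag{5}$$

### B. The inverse version

Define $\mu_j=\partial M_{1j}/\partial q_2$ and $Z=\sum_{j\ge2}\mu_j^2$.

**Theorem 1.** *In an $L$-regular posture, let $\mathcal E$ be the largest error of the inverse version over all rest states and storage errors. Then*

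$$uZ\lesssim\mathcal E\lesssim uN\Lambda^2.$$

*Proof.* By L1, $\|\varepsilon_k\|_\infty\lesssim u\Lambda$. Hence $\|\varepsilon_k\|_1\lesssim uN\Lambda$ and $\hat\beta\lesssim\beta+uN\Lambda$. Equation (5) and L3 bound the error by $O_L(uN\Lambda^2+u\Lambda\beta)$.

For the lower bound, take $\tau=e_1$ and write $d=d_2=M_2We_1$. Let the only error be $\hat W=W+\Delta$, where the first row of $\Delta$ is zero. Then $\varepsilon_2=-\Delta d$. Since $e_1^\top WM_2=d^\top$, we have exactly

$$e_1^\top(\hat Y_{22}-Y_{22})=2\,d^\top\Delta\,d.\tag{6}$$

The entries $M_{jm}$ with $j,m\ge2$ do not depend on $q_2$, so $e_j^\top d=W_{11}\mu_j$ for $j\ge2$. Choose $\Delta$ diagonal, with $\Delta_{jj}=uW_{jj}$ for $j\ge2$. Then (6) equals $2uW_{11}^2\sum_{j\ge2}W_{jj}\mu_j^2$, which is $\gtrsim uZ$ by L2. ∎

The signs need not conspire. If these $\Delta_{jj}$ are given independent random signs, the root-mean-square error is still $\gtrsim uZ/\sqrt N$, by Cauchy–Schwarz.

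### C. The solve version

Let $\rho_k=M\hat x_k+d_k=M\varepsilon_k$ be the FO residual. Then

$$-WM_l\varepsilon_k=\frac{\partial W}{\partial q_l}\,\rho_k.\tag{7}$$

So the SO error is governed by the residual of the FO step, which a test of FO forward accuracy does not measure.

**Theorem 2.** *In an $L$-regular posture with $uN\Lambda\ll1$, the solve version has error $\lesssim u\Lambda$ in every rest state.*

*Proof.* The matrix $\hat M$ is invertible because $\|W(\hat M-M)\|_\infty\lesssim uN\Lambda$. With $\tilde x_k=-\hat M^{-1}\hat d_k$,

$$\rho_k=(M-\hat M)\tilde x_k+M(\hat x_k-\tilde x_k)+(d_k-\hat d_k),$$

so $\|\rho_k\|_\infty\lesssim u\Lambda\hat\beta$. Since $\varepsilon_k=W\rho_k$, we get $\hat\beta\le\beta+O_L(uN\Lambda\hat\beta)$, and thus $\hat\beta\le2\beta$. Now (5), (7), and L1 bound the error by $O_L(u\Lambda\beta)$. ∎

**Moving States:** In any bounded state the same proofs give $O_L(uN^7)$ for the inverse version, and $O_L(uN^4)$ for the solve version if $uN^4\ll1$. It suffices to check that $\beta\lesssim N$ and that the entries of $d_k,t_{kl}$ are $\lesssim N^3$.

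The first claim follows from L1 applied to (10) below. For the second, L1 bounds all link accelerations. Changing $q_k,q_l$ arbitrarily at fixed $\dot q,\ddot q$ preserves the relative motion within each of at most three segments. Angular velocities and accelerations therefore stay $\lesssim1$, linear accelerations $\lesssim N$, and torques $\lesssim N^3$. ID is a trigonometric polynomial of degree at most two in each angle, so its derivatives obey the same bound.

### D. A lower bound for every method

A chain has a *right-angle shoulder* if its first two axes, with directions $\bar z_1$ and $\bar z_2$, meet at a right angle. Put $\bar n=\bar z_1\times\bar z_2$. Let $J_{\bar v}$ be the moment of inertia of the locked links $2,\dots,N$ about the line through the shoulder along $\bar v$. Set $T=2J_{\bar n}-J_{\bar z_1}$.

Work in frame 2, and let $I^C$ be the composite inertia of these links. The first axis is $\sigma=X_2s$. Its derivative $\sigma'$ in $q_2$ is the unit rotation about the $\bar n$ line, and $\sigma''=-\sigma$. Take the rest state $\tau=e_1$, where $\ddot q_1=W_{11}$. Since $M_{11}=s^\top I_1s+\sigma^\top I^C\sigma$, and $M_{1j}$ is linear in $\sigma$ for $j\ge2$,

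$$M_{11}''=2J_{\bar n}-2J_{\bar z_1},\qquad\sum_{j\ge2}M_{1j}''\ddot q_j=-\sigma^\top(f_2-I^C\sigma\ddot q_1).$$

It follows that

$$e_1^\top t_{22}=W_{11}T-\sigma^\top f_2,\qquad\ddot q^\top t_{22}=2W_{11}^2J_{\bar n}-2W_{11}\sigma^\top f_2.\tag{8}$$

Call a method *ID-based* if its output is a function of the following data:

1. the exact state, the kinematic parameters, and the inertias of all links but the second;
2. the exact values and FO derivatives of ID and FD, including $M$ and $W$;
3. the exact SO tensors of ID other than $\partial^2\mathrm{ID}/\partial q^2$, including $\partial M/\partial q$;
4. the tensor $\partial^2\mathrm{ID}/\partial q^2$, rounded to nearest in binary floating point.

The function is arbitrary. In particular, it may carry out the AZA and IDFOZA products of Ref. [1] exactly, or exploit any redundancy among the $N^3$ rounded entries.

**Theorem 3.** *Consider a chain with a right-angle shoulder in an $L$-regular posture with $1\ll|T|$, in the rest state $\tau=e_1$. There is a second chain, differing only in the rotational inertia of link 2 and bounded with constant $2C_0$, such that every ID-based method has error $\gtrsim\min(1,u|T|)$ on one of the two.*

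*Proof.* Let $q^*$ be the posture and $t=e_1^\top t_{22}$. By L1, $|f_2|\lesssim1$. So (8) and L2 give $|t|\gtrsim|T|$.

Regard $\bar n$ as fixed in link 2, and add $\delta\,\bar n\bar n^\top$ to $\bar I_2$, with $|\delta|\le1/(2C_0)$. The kinetic energy changes by $\frac12\delta(\bar n\cdot\bar\omega_2)^2$. As the joints turn, $\bar n\cdot\bar z_2=0$ and $\bar n\cdot\bar z_1=\pm\sin(q_2-q_2^*)$. Hence $M$ changes by

$$\delta\sin^2(q_2-q_2^*)\,e_1e_1^\top.$$

The velocity terms of ID change only at third order in $(q-q^*,\dot q)$. Data 1–3 are therefore unchanged. In $\partial^2\mathrm{ID}/\partial q^2$ only $t$ changes, by $2\delta W_{11}$. By (3), $e_1^\top Y_{22}$ changes by $-2\delta W_{11}^2$.

The gap between the floating-point numbers around $t$ exceeds $u|t|$. The number $t$ lies in a closed half of this gap whose interior rounds as $t$ does. So $t$ can move by up to $u|t|/4$ in one direction without changing its rounded value. Give $\delta$ the corresponding sign, and take

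$$|\delta|=\min\left(\frac1{2C_0},\frac{u|t|}{8W_{11}}\right).$$

Both chains now supply identical data. Any output is in error by at least $|\delta|W_{11}^2$ on one of them, and L2 completes the proof. ∎

**Contracted Methods:** To differentiate $e_1^\top\mathrm{FD}$, Refs. [5]–[7] use the Hessian of $(We_1)^\top\mathrm{ID}$ with the weights held fixed. Suppose its rounded configuration block replaces item 4. The perturbation changes only the entry $\ddot q^\top t_{22}$, by $2\delta W_{11}^2$. By (8), Theorem 3 then holds with $J_{\bar n}$ in place of $|T|$.

## V. Accuracy of the Inverse-Dynamics Route: Results

### A. Outstretched postures

Fix $\theta>0$. A posture of a chain with a right-angle shoulder is *outstretched* if $J_{\bar n}\ge\theta N^3$ and $|T|\ge\theta N^3$.

**Corollary 1.** *Fix $C_0,L,\theta$, and let $N$ be large. In every outstretched $L$-regular posture, the worst-case error over rest states is $\Theta(uN^7)$ for the inverse version. It is $O(uN^3)$ for the solve version when $uN^4$ is small enough. Every ID-based method has error $\Omega(\min(1,uN^3))$ on the chain or its companion from Theorem 3.*

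*Proof.* By Theorems 1–3, it remains to show $Z=\Omega(N^7)$. Let $F_j$ be the spatial momentum of links $j,\dots,N$ moving rigidly with velocity $\sigma'$. Then $\mu_j$ is the pairing of axis $j$ with $F_j$.

The moment of $F_j$ about the $\bar n$ line is $J_{\bar n}-O(j^3)$, and its linear part is $O(N^2)$. Frame $j$ lies within $O(j)$ of the shoulder. So there is a constant $\epsilon>0$ such that, in frame $j$,

$$\|F_j\|_2\ge J_{\bar n}-O(jN^2)\ge\theta N^3/2\qquad(2\le j\le\epsilon N).$$

In the same frame, $F_m-F_j=O(N)$ for $j<m\le j+L$. By (2), $\sum_{m=j+1}^{j+L}\mu_m^2=\Omega(N^6)$. Summing over $\Omega(N)$ disjoint windows gives the claim. ∎

*Example 1 (right-angle snake):* Take corners $\bar p_m=\bar p_{m-1}+\bar z_m$, with unit steps $\bar z_{m+1}\perp\bar z_m$. Axis $m$ passes through $\bar p_{m-1}$ and $\bar p_m$. Link $m$ has its origin and center of mass at $\bar p_m$, with unit mass and unit isotropic rotational inertia. Thus $C_0=1$. The companion chain is also physically realizable, since its second link has principal moments $1,1,1+\delta$ with $|\delta|\le1/2$.

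Let the steps repeat the directions $x,y,x,z$. The six steps $x,y,x,z,x,y$ give:

- three $x$-axes, at $(y,z)=(0,0),(1,0),(1,1)$;
- two $y$-axes, at $(x,z)=(1,0),(3,1)$;
- one $z$-axis.

Differences of the $x$-axes give translations along $y$ and $z$. The difference of the $y$-axes is a translation with nonzero $x$ component. The six axes therefore span $\mathbb R^6$. Any nine consecutive steps contain this pattern, so the posture is $L$-regular for a constant $L$.

The mean step is $(2,1,1)/4$. Hence $J_{\bar n}\sim5N^3/48$ and $T\sim N^3/6$, and Corollary 1 applies.

### B. Random postures

A random posture coils the chain to a diameter of about $\sqrt N$. The loss is then smaller, but the separation remains. The proof is in App. B.

**Corollary 2.** *Give the right-angle snake independent uniform joint angles. There are constants $C,c>0$ such that the following hold for rest states and large $N$, with $\kappa=(\log N)^C$.*

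1. *With probability $1-o(1)$, the posture is $O(\log N)$-regular, the inverse version has error at most $\kappa uN^5$, and the solve version has error at most $\kappa uN^2$ if $\kappa uN^3\le1$.*
2. *With probability at least $c$, the worst-case error of the inverse version is at least $uN^5/\kappa$.*
3. *With probability at least $c$, every ID-based method has error at least $\min(1,uN^2)/\kappa$ on the chain or its companion.*

### C. An example with rounding to nearest

Theorem 1 chooses the storage errors. The next example shows that ordinary rounding of $W$ can produce the same growth. It uses point masses and is computed directly, without Lemma 1.

*Example 2:* Joints 1, 2, 3 have axes $x,y,x$ through the origin. Their links are balls centered there, with moment of inertia $1/2$. They carry a tail of $\nu=N-3\ge3$ links. Tail joint $j$ has a $z$-axis through $(j-1,0,0)$, and its link is a point mass $3$ at $(j,0,0)$.

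The matrix $M$ splits into blocks for joints $\{1,3\}$, joint $2$, and the tail. The first block is $\frac12\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$, so the first row of $W$ is $(1,0,-1,0,\dots)$ and is stored exactly.

The tail block is $3U^\top U$, with $U_{ij}=\max(i-j+1,0)$. Since $U^{-1}$ takes second differences, the tail block of $3W$ is symmetric and pentadiagonal, with diagonals

$$(1,5,6,6,\dots),\qquad(-2,-4,-4,\dots),\qquad(1,1,\dots).$$

In the rest state $\tau=e_1$, only links 1 and 2 accelerate. The first three entries of $d$ are combinations of products of inertia, which vanish. The rest form the first column of the tail block of $M$:

$$D_j=3\sum_{i=j}^\nu i(i-j+1)=\tfrac12(\nu-j+1)(\nu-j+2)(2\nu+j).$$

Thus $d^\top Wd=D_1$. Also $J_{\bar n}=D_1+1$ and $\sigma^\top f_2=1/2$. By (3) and (8), the exact derivative is

$$e_1^\top Y_{22}=2d^\top Wd-\ddot q^\top t_{22}=-1.$$

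In binary floating point, $1/3$, $2/3$, and $4/3$ round with the same relative error $\eta=\pm u/2$. The entry $5/3$ rounds with absolute error $-4\eta/3$, and $2$ is exact. If rounding $W$ is the only error, (6) gives

$$e_1^\top\hat Y_{22}=-1-2\eta\Big(3D_2^2+2\sum_{j\ge3}D_j^2-D_1\Big).\tag{9}$$

Since $\int_0^1\frac14(1-x)^4(2+x)^2dx=\frac{33}{140}$, the error is asymptotic to $\frac{33}{70}uN^7$ in magnitude.

For $N=15$, the bracket equals $21{,}642{,}816$. In single precision $2\eta=2^{-24}$, so (9) returns about $-2.29$. Meanwhile, the FO error $\Delta d$ is below $10^{-3}$.

## VI. Direct SO Derivatives of Forward Dynamics: Theory

### A. Preliminaries

The ID tensors are large because they hold the joint accelerations fixed while an angle changes, which accelerates the whole distal chain. By Theorem 3, a more accurate method must use other information. We differentiate (1), whose entries are bounded.

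Let $\xi,\zeta$ be scalar components of $(q,\dot q,\tau)$, and let these subscripts denote derivatives. The FO responses are

$$y_\xi=K^{-1}(r_\xi-K_\xi y).\tag{10}$$

Write $y^{(i)}=y_{\tau_i}$. By symmetry of $K$, $y^{(i)\top}$ is the row of $K^{-1}$ that returns $\ddot q_i$. Differentiating (1) twice gives the direct–adjoint formula

$$\frac{\partial^2\ddot q_i}{\partial\xi\,\partial\zeta}=y^{(i)\top}\big(r_{\xi\zeta}-K_\xi y_\zeta-K_\zeta y_\xi-K_{\xi\zeta}y\big).\tag{11}$$

### B. Efficient implementation techniques

**Terms in $K$:** The matrix $K$ depends only on $q_2,\dots,q_N$. For $y=(a,f,\ddot q)$ and any $\tilde y$ partitioned in the same way,

$$\tilde y^\top K_{q_k}y=\tilde f_k^\top X_k'a_{k-1}+f_k^\top X_k'\tilde a_{k-1}.\tag{12}$$

The vector $X_k'a_{k-1}$ has at most four nonzero components. Once these vectors are stored for all FO responses, (12) costs eight multiplications. The matrix $K_{\xi\zeta}$ vanishes unless $\xi=\zeta=q_k$, where $X_k''$ replaces $X_k'$.

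**The Term in $r$:** This term vanishes if $\xi$ or $\zeta$ is a torque. Otherwise, freeze $y^{(i)}$ and $\tau$, and group the terms by link:

$$y^{(i)\top}r=\sum_m\phi_m(\bar\omega_{m-1},q_m,\dot q_m).$$

Let $\Omega_m(\bar\omega,q_m,\dot q_m)=R_m\bar\omega+\bar z\dot q_m$. The sum $\sum_{m>l}\phi_m$ depends on joints $1,\dots,l$ only through $\bar\omega_l$. Its gradient $\bar\gamma_l$ and Hessian $H_l$ in $\bar\omega_l$ are zero for $l=N$. Since $\Omega_l$ is affine in $\bar\omega$,

$$\bar\gamma_{l-1}=\nabla_\omega\phi_l+R_l^\top\bar\gamma_l,\qquad H_{l-1}=\nabla_\omega^2\phi_l+R_l^\top H_lR_l.\tag{13}$$

Let $\xi$ belong to joint $k$ and $\zeta$ to joint $l\ge k$. For $k<l$, the chain rule gives

$$y^{(i)\top}r_{\xi\zeta}=(\partial_\xi\bar\omega_{l-1})^\top\Big[\partial_\zeta\nabla_\omega\phi_l+(\partial_\zeta R_l)^\top\bar\gamma_l+R_l^\top H_l\,\partial_\zeta\Omega_l\Big].\tag{14}$$

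For $k=l$, it gives

$$y^{(i)\top}r_{\xi\zeta}=\partial_\xi\partial_\zeta\phi_l+\bar\gamma_l^\top\partial_\xi\partial_\zeta\Omega_l+(\partial_\xi\Omega_l)^\top H_l\,\partial_\zeta\Omega_l.\tag{15}$$

The bracket in (14) depends only on $(i,\zeta)$. Once it is stored, (14) costs three multiplications.

### C. Final algorithm

**Algorithm 1** (direct SO derivatives of FD)

1. Compute all $\bar\omega_m$ and $r$. Factor $G$, and obtain $y$ from (4).
2. For each of the $3N$ variables $\xi$, propagate $\partial_\xi\bar\omega_m$ outward, form $r_\xi$, and solve (10) by (4). Store the vectors needed in (12).
3. For each $i$, run (13) inward and store the brackets in (14).
4. Fill each entry from (11), using (12), (14), and (15).

## VII. Direct SO Derivatives of Forward Dynamics: Results

### A. Operation count

Steps 1–3 take $O(N^2)$ operations, as do the entries whose two variables belong to the same joint. Using the symmetry of Hessians and of $W$, the remaining work is shown in Table II.

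| Block | Entries, to leading order | Multiplications per entry |
|---|---|---|
| $(q,q)$ | $N^3/2$ | $8+8+3$ |
| $(q,\dot q)$ | $N^3$ | $8+3$ |
| $(\dot q,\dot q)$ | $N^3/2$ | $3$ |
| $(q,\tau)$ | $N^3/2$ | $8$ |

*Table II: Cost of Step 4. The other blocks are zero or follow by symmetry.*

The total is $26N^3+O(N^2)$ multiplications, in every posture. For comparison, the innermost loop of IDSVA-SO [1, Alg. 1] has 16 distinct six-term inner products per triple of joints. That stage alone takes about $16N^3$ multiplications, before any of the tensor products in (3).

### B. Accuracy of derivatives

Here every operation is rounded with relative error at most $u$, and sines and cosines have error $O(u)$.

**Theorem 4.** *Consider a bounded state in an $L$-regular posture. Every SO derivative of FD is $\lesssim1$. If $uN\ll1$, Algorithm 1 computes each one with error $\lesssim uN$. If also $\dot q=0$, the error in the $(q,q)$ and $(q,\tau)$ blocks is $\lesssim u$.*

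*Proof.* A recursion that applies a rotation and adds a source at each step amplifies earlier errors by at most $(1+O(u))^N=O(1)$. This holds for the recursions for $\bar\omega_m$ and $\partial_\xi\bar\omega_m$, and for both parts of (13).

Each $\partial_\xi\bar\omega_m$ is zero or a rotated copy of $\bar z$ or $R_k'\bar\omega_{k-1}$. So $\bar\omega_m$ and $\partial_\xi\bar\omega_m$ are $O(1)$, with errors $O(uN)$. The same then holds for the entries of $r$ and $r_\xi$. By L1 and L4, the entries of $y$, and then of every $y_\xi$, are $\lesssim1$ with errors $\lesssim uN$.

The right-hand side for $y^{(i)}$ is an exact unit vector. Hence

$$\|y^{(i)}\|_1\lesssim1,\qquad\|\hat y^{(i)}-y^{(i)}\|_1\lesssim u.$$

The sources in (13) are linear in the link-$l$ part of $y^{(i)}$. Their coefficients are bounded and have errors $O(uN)$. Summed over $l$, the sources are therefore $\lesssim1$ in norm, and their errors are $\lesssim uN$. Thus $\bar\gamma_l$ and $H_l$ are $\lesssim1$. Each of the $N$ steps adds a rounding error $\lesssim u$, so their errors are $\lesssim uN$.

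By (12), (14), and (15), each output is a polynomial expression of bounded length in these quantities. This proves the first two claims.

If $\dot q=0$, all $\bar\omega_m$ and their derivatives in $q$ are computed as exact zeros. Then $y$ and $y_{q_k}$ have errors $\lesssim u$. For two angles, (14) is exactly zero, and (15) retains only the gravity term of link 1, with error $\lesssim u$. This proves the last claim. ∎

## VIII. Conclusion

On regular outstretched chains at rest, the worst-case loss $N^7$ of FDSVA-SO with an explicit inverse has two parts. A factor $N^4$ comes from the FO step and, in the storage model, is removed by a linear solve. The remaining factor $N^3$ is lost when the ID tensor is rounded, and no later processing recovers it. Differentiating the link equations avoids both at cubic cost.

These results concern fixed-base serial chains with revolute joints. The lower bounds are worst-case statements, and the further roundings of a particular run may add to or cancel the errors exhibited here. We report no timings or numerical experiments. The best exponents for moving states, and the extension to trees and multi-DoF joints, remain open.

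## Appendix A: Proof of Lemma 1

**Local Motions:** Fix a link $i$ and a unit vector $w\in\mathbb R^6$. If $i\le N-L$, (2) gives joint rates $v$, supported on $i+1,\dots,i+L$, with $S_{i,L}v=-w$ and $\|v\|_2\le L^2$. Otherwise take $v=0$.

Set $V_m=0$ for $m<i$, $V_i=w$, and $V_m=X_mV_{m-1}+sv_m$ for $m>i$. Then $V$ has entries $\lesssim1$ and vanishes outside links $i,\dots,i+L$. Moreover, $BV$ equals $Sv$ plus $w$ in block $i$.

**L2:** Take $w=s$ and $\tilde v=e_i+v$. Then $\tilde v^\top M\tilde v=V^\top IV\lesssim1$. Cauchy–Schwarz gives $1=(e_i^\top\tilde v)^2\le W_{ii}\,\tilde v^\top M\tilde v$.

**L1:** Let $w$ range over the other five coordinate vectors and $i$ over all links. The resulting vectors $V$ are the columns of a right inverse $E$ of $A$. Its absolute row and column sums are $\lesssim1$, so $\|E\|_2\lesssim1$. Hence $\lambda_{\min}(G)\gtrsim1$, while $\|G\|_2=O(1)$.

We now use the polynomial approximation idea of Demko et al. [15]. Let $Q=\mathbb 1-G/\|G\|_2$, so that $\|Q\|_2\le1-\chi$ with $\chi\gtrsim1$. Each row of $Q^j$ has at most $5(2j+1)$ nonzero entries. Therefore

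$$\|G^{-1}\|_\infty\le\|G\|_2^{-1}\sum_{j\ge0}\sqrt{5(2j+1)}\,(1-\chi)^j\lesssim1.$$

All other matrices in (4) have bounded row and column sums, so $\|K^{-1}\|_\infty\lesssim1$. Symmetry gives the $1$-norm. Finally, $W$ and $\partial W/\partial q_l$ are the last diagonal blocks of $K^{-1}$ and $-K^{-1}K_{q_l}K^{-1}$.

**L3:** Every joint axis has norm $O(1+\ell)$ in every link frame. So each entry of $M$ is a sum of at most $N$ terms of size $O((1+\ell)^2)$. Changing two angles arbitrarily multiplies $1+\ell$ by at most a constant. The entries are trigonometric polynomials of degree at most two in each angle, so their first and second derivatives obey the same bound.

**L4:** Forming $G$ commits errors $O(u)$ within its band. For an $n\times n$ system, a Cholesky solve with computed factor $\hat C$ has backward error at most about $(3n+1)u\,|\hat C^\top||\hat C|$ [11, Thm. 10.4]. The factor $3n+1$ arises from the lengths of the inner products, which are bounded here.

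The entries of $|\hat C^\top||\hat C|$ are $O(1)$ and confined to a band. So the total backward error is $O(u)$ in the $1$-, $2$-, and $\infty$-norms. The same estimate, applied successively to leading submatrices, excludes breakdown because $u\ll\lambda_{\min}(G)$.

The remaining steps of (4) are products with bounded block-banded matrices. Each commits an error of $O(u)$ times the norm of its input. Since $\|G^{-1}\|\lesssim1$ in both required norms, L4 follows. ∎

## Appendix B: Proof of Corollary 2

**Regularity:** The relative placement of axes $j,\dots,j+5$ depends only on $q_{j+1},\dots,q_{j+4}$. By Example 1 and continuity, there are constants $\pi_0,\sigma_0>0$ such that, with probability at least $\pi_0$, these axes have smallest singular value at least $\sigma_0$ in frame $j$. Disjoint blocks of six axes are independent.

Let $L$ be a large multiple of $\log N$. By a union bound, every window of $L$ axes contains such a block with probability $1-o(1)$. Passing to the frame used in (2) loses a factor $O(L)$, so (2) holds for large $N$.

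**Diameter:** Place the shoulder at $\bar p_1=0$. Given the earlier steps, $\bar z_{m+1}$ is uniform on the unit circle perpendicular to $\bar z_m$. Thus $\bar p_m$ is a martingale with unit steps. The maximal Azuma–Hoeffding inequality gives $\Pr(\ell>\alpha\sqrt N)\le Ce^{-c\alpha^2}$.

Hence $\mathbb E\Lambda^4=O(N^8)$, and $\Lambda=O(N^2\log N)$ with probability $1-o(1)$. Theorems 1 and 2 give part 1.

**Lower Bounds:** Conditionally on the earlier steps,

$$\mathbb E\big[\bar z_{m+1}\bar z_{m+1}^\top-\tfrac13\mathbb 1\big]=-\tfrac12\big(\bar z_m\bar z_m^\top-\tfrac13\mathbb 1\big).\tag{16}$$

Given $\bar z_1,\dots,\bar z_j$, the displacement $\bar p_m-\bar p_j$ therefore has mean zero and covariance $\frac{m-j}3\mathbb 1+O(1)$. For the snake and $j\ge2$,

$$\mu_j=\sum_{m\ge j}\Big[\bar z_j\cdot\bar n+\big(\bar z_j\times(\bar p_m-\bar p_j)\big)\cdot(\bar n\times\bar p_m)\Big].$$

It follows that

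$$\mathbb E[\mu_j\mid\bar z_1,\dots,\bar z_j]=\tfrac13(N-j)^2\,\bar z_j\cdot\bar n+O(N).$$

By (16), $\mathbb E(\bar z_j\cdot\bar n)^2\ge1/4$ for $j\ge3$. Jensen's inequality gives $\mathbb E\mu_j^2=\Omega(N^4)$ for $3\le j\le N/2$, and so $\mathbb EZ=\Omega(N^5)$.

Similarly, $J_{\bar v}=\sum_{m\ge2}(1+|\bar v\times\bar p_m|^2)$ has mean $N^2/3+O(N)$ for both $\bar v=\bar n$ and $\bar v=\bar z_1$. Thus $\mathbb E|T|\ge N^2/3-O(N)$.

Since $Z=O(N\Lambda^2)$ and $T=O(\Lambda)$, we have $\mathbb EZ^2=O(N^{10})$ and $\mathbb ET^2=O(N^4)$. The Paley–Zygmund inequality shows that each of $Z=\Omega(N^5)$ and $|T|=\Omega(N^2)$ holds with probability bounded away from zero. Intersecting with the regularity event and applying Theorems 1 and 3 gives parts 2 and 3. ∎
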